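\documentclass{article}

\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\title{The Exact Worst-Case Gradient Complexity of\\ Regularized Least Squares in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\maketitle

\begin{abstract}
We determine the exact worst-case complexity, in high dimension, of minimizing a convex quadratic plus an arbitrary closed convex function. This class contains the Lasso, nuclear norm matrix completion and convex quadratic programming. The quadratic is accessed through values and gradients, and its Hessian has spectrum in a known interval $[\mu,L]$. For $\mu=0$ and a budget $N$ fixed in advance, we give a method with $N$ gradient steps and $N$ proximal steps whose objective error is at most
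\[
\frac{LR^2}{2}\tan^2\frac{\pi}{4N+2}\sim\frac{\pi^2}{32}\,\frac{LR^2}{N^2},
\]
where $R$ is the initial distance to a minimizer. Asymptotically this is $6.48$ times smaller than the bound of FISTA, and $3.24$ times smaller than the best possible bound for general smooth terms. No deterministic method has a better guarantee in dimension $d\geq2N+2$, even if it knows the non-smooth term completely, and the gain from randomization vanishes as $d\to\infty$. We prove the same for every $0<\mu<L$, with a constant given by a weighted Chebyshev problem. For $\mu>0$, a second method reduces the distance to the minimizer by the factor that Chebyshev iteration attains for linear systems. Thus, in distance, constraints and regularizers cost no additional gradient evaluations in the worst case.
\end{abstract}

\section{Introduction}
Many estimators in statistics, imaging and machine learning are computed by solving
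\begin{equation}\label{prob}
\min_{x\in\R^d}F(x)=G(x)+H(x),\qquad G(x)=\frac12\ip{x}{Qx}+\ip{b}{x}.
\end{equation}
Throughout this paper, $Q$ is symmetric with $\mu I\preceq Q\preceq LI$ for given numbers $0\leq\mu<L$, and $H:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex. Every least squares loss has the form of $G$ up to a constant. Large instances are usually solved with the gradient of $G$ and the proximal operator
\[
\prox_{sH}(z)=\mathop{\arg\min}_x\Big\{H(x)+\frac1{2s}\|x-z\|^2\Big\}.
\]
We write $x_0$ for the starting point, $x^*$ for a minimizer, and $R$ for an upper bound on $\|x_0-x^*\|$.

The standard method is FISTA \citep{fista}, the proximal version of the accelerated method of \citet{nes}. After $N$ steps its objective error is at most $2LR^2/(N+1)^2$. OptISTA \citep{optista}, which extends the optimized gradient method of \citet{ogm}, lowers this to $(1+o(1))LR^2/N^2$. It is exactly optimal when $G$ ranges over all convex functions with $L$-Lipschitz gradient. For general smooth and strongly convex $G$, an optimal composite method was given by \citet{upad}. On that class the distance to the minimizer cannot be guaranteed to decay at a linear rate better than $1-\sqrt{\mu/L}$ \citep{dt}.

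These bounds make no use of the fact that $G$ is quadratic. When $H=0$, this fact is known to help: polynomial methods reach the error $LR^2/(2(2N+1)^2)$ and the linear rate $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$ \citep{gv,nem}. When $H$ is the indicator of a Euclidean ball, \citet{cd} analyzed Krylov methods up to constant factors. For a general $H$, the iterates are no longer polynomials in $Q$ applied to a fixed vector. Peaceman--Rachford splitting still has the last rate above, but it solves a linear system with $I+sQ$ at each step \citep{gb}.

Our starting point is the work of \citet{sag}. They discretized the differential equation $\ddot x+\frac3t\dot x+\nabla F(x)=0$ of \citet{su} by a scheme whose linearization is stable for step sizes up to $4/L$, three times the limit of Nesterov's method. They observed that its proximal version, SFISTA, outperforms FISTA in matrix completion, and left the convergence analysis open. Such steps cannot pay off in full for general smooth functions: at $t=N\sqrt{4/L}$, the continuous-time bound $2R^2/t^2$ is asymptotically half the lower bound of \citet{drori}. However, the smooth term in matrix completion is quadratic, so its linearization is exact. This suggests asking how much of the advantage of quadratics survives an arbitrary proximal term.

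We answer this question exactly, for all $N$, $\mu$ and $L$. The answer for the objective value is the number
\begin{equation}\label{cheb}
\alpha_N=\inf\left\{\beta>0:\ \begin{array}{l}\text{some real polynomial $p$ with $\deg p\leq N$ and $p(0)=1$}\\ \text{satisfies $(\lambda+\beta)\,p(\lambda)^2\leq\beta$ for all $\lambda\in[\mu,L]$}\end{array}\right\},
\end{equation}
which equals $L\tan^2\frac{\pi}{4N+2}$ when $\mu=0$. Algorithm \ref{oqs}, which we call \emph{optimal quadratic splitting} (OQS), takes $N$ as an input and guarantees
\[
F(x_N)-F(x^*)\leq\frac{\alpha_N}{2}R^2 .
\]
For $\mu>0$, a second method, which does not need $N$ in advance, guarantees
\[
\|x_N-x^*\|\leq\frac{R}{T_N(\sigma)},\qquad\sigma=\frac{L+\mu}{L-\mu},
\]
where $T_N$ is the Chebyshev polynomial of the first kind. Both methods use one gradient and one proximal step per iteration. Neither guarantee can be improved by a deterministic method with $N$ queries to $G$ when $d\geq2N+2$, or by a randomized method in the limit $d\to\infty$. The worst case is attained by the indicator of a Euclidean ball for the objective value, and by $H=0$ for the distance.

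\begin{algorithm}[ht]
\caption{Optimal Quadratic Splitting (OQS)}
\label{oqs}
\begin{algorithmic}
\STATE \textbf{Input: }$x_0$, $N$, and the coefficients $u_n,A_n,s_n$ of Section \ref{coef}.
\STATE \textbf{Initial value: }$r_1=-\nabla G(x_0)$, $W_0=0$.
\STATE \textbf{$\bm n$th iteration $(1\leq n\leq N)$.} Compute
\begin{align*}
&z_n=x_0+\frac{A_{n-1}}{A_n}(x_{n-1}-x_0)+s_nr_n,\qquad x_n=\prox_{s_nH}(z_n),\\
&w_n=\frac{z_n-x_n}{s_n},\qquad W_n=W_{n-1}+(A_n-A_{n-1})w_n,\\
&r_{n+1}=r_n-2w_n-\frac{2}{1-u_n^2}\big(A_n\nabla G(x_n)-u_nW_n\big)\qquad(\text{only if }n<N).
\end{align*}
\STATE \textbf{Output: }$x_N$.
\end{algorithmic}
\end{algorithm}

Section \ref{s2} analyzes OQS, and Section \ref{s3} presents the method for the distance. Section \ref{s4} gives the matching lower bounds. Section \ref{s5} specializes the results to matrix completion. The proofs are collected in the appendices.

\section{Optimal quadratic splitting}\label{s2}
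\subsection{A continuous-time model}
The following formal computation explains the factor $\pi^2/32$. It is not used in any proof. Let $\mu=0$ and $x_0=0$, and move the linear term of $G$ into $H$. For $\alpha=\omega^2>0$, consider the system
\[
\ddot X+\alpha X=\alpha y,\qquad \alpha y+QX+V=0,\qquad\dot V\in\omega\sin(\omega t)\,\partial H(y),
\]
with zero initial values. We stop it after a quarter period $T=\pi/(2\omega)$. Then $\omega\sin(\omega t)\,dt$ is a probability measure on $[0,T]$, and the mean of $y$ under this measure is $\bar y=\dot X(T)/\omega$. For any point $x$, convexity and integration give
\begin{align*}
H(\bar y)-H(x)\leq\int_0^T\ip{\dot V}{y-x}\,dt
={}&\frac12\ip{x}{(Q+\alpha I)x}-\frac12\ip{\bar y}{Q\bar y}\\
&-\frac\alpha2\|y(T)-x\|^2-\frac12\ip{X(T)-x}{Q(X(T)-x)}.
\end{align*}
Hence $F(\bar y)\leq F(x)+\frac\alpha2\|x\|^2$. The variable $X$ solves the undamped equation $\ddot X+(Q+\alpha I)X=-V$, which the leapfrog scheme integrates stably with time steps up to about $\sqrt{4/L}$. Covering $[0,T]$ by $N$ such steps gives $\alpha/2\approx\pi^2L/(32N^2)$.

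\subsection{Choice of the coefficients}\label{coef}
We return to general $0\leq\mu<L$. For a parameter $\alpha>0$, set $u_0=1$, $c_1=(L+\mu+\alpha)/2$, and
\begin{equation}\label{rec}
\tau_n=\frac{2\alpha}{c_n^2-\mu L},\qquad u_n=u_{n-1}-c_n\tau_n,\qquad c_{n+1}=c_n-\frac{2\alpha u_n}{1-u_n^2}\qquad(n\geq1).
\end{equation}
Given $N\geq1$, we call $\alpha\in(0,L-\mu)$ \emph{admissible} if $1=u_0>u_1>\dots>u_N=0$.

\begin{lemma}\label{lcoef}
For every $N\geq1$ there is an admissible $\alpha$. For any such $\alpha$ and $1\leq n\leq N$,
\begin{equation}\label{inv}
\sqrt{\mu L}<c_n\leq c_1,\qquad1-u_{n-1}u_n=c_1\tau_n .
\end{equation}
If $\mu=0$ and $\theta=\pi/(4N+2)$, then $\alpha=L\tan^2\theta$ is admissible, with
\begin{equation}\label{trig}
u_n=\frac{\cos((2n+1)\theta)}{\cos\theta},\qquad c_n=\frac{L\tan\theta}{\sin(2n\theta)},\qquad\tau_n=\frac2L\sin^2(2n\theta).
\end{equation}
\end{lemma}

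Proposition \ref{pcheb} below shows that the admissible value is unique and equals $\alpha_N$. For $\mu>0$ it can be found by bisection on the condition $u_1,\dots,u_N>0$. From now on $\alpha$ is admissible, and we put
\[
A_n=1-u_n,\qquad\nu_n=A_n-A_{n-1}=c_n\tau_n,\qquad s_n=\frac{\tau_n}{A_n},\qquad m_n=\frac2{1-u_n^2}.
\]
Thus $0=A_0<A_1<\dots<A_N=1$.

\begin{rmk}
By (\ref{inv}), the proximal step size is $s_n=(1+u_nA_{n-1}/A_n)/c_1$. For $\mu=0$ it is smaller than $4/L$, and it tends to $4/L$ when $n\to\infty$ and $n/N\to0$. This is the endpoint of the stability interval of \citet{sag}.
\end{rmk}

\subsection{Convergence theorem}
\begin{theo}\label{tobj}
For every problem of the form (\ref{prob}) and every $x_0$, the output of Algorithm \ref{oqs} with admissible $\alpha$ satisfies
\[
F(x_N)\leq F(x)+\frac\alpha2\|x-x_0\|^2\qquad\text{for all }x\in\R^d.
\]
In particular, if $\mu=0$ and $F$ has a minimizer $x^*$, the coefficients (\ref{trig}) give
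\[
F(x_N)-F(x^*)\leq\frac L2\tan^2\Big(\frac{\pi}{4N+2}\Big)\|x_0-x^*\|^2 .
\]
\end{theo}

In the proof we regard the subgradients of $H$ as arbitrary inputs. The remaining recursion is linear and splits along the eigenvectors of $Q$, although the proximal operator does not. We then need one quadratic inequality for each eigenvalue $\lambda$. It comes from a polygon with vertices on the unit sphere of $\R^3$.

\begin{lemma}\label{lsphere}
Let $\lambda\in[\mu,L]$ with $\lambda>0$. Define vectors in $\R^3$ by
\[
\Gamma_0=(1,0,0),\quad\ee=\Big(1,\sqrt{\tfrac\alpha\lambda},0\Big),\quad\Pi_1=\Big(-\lambda,\ \sqrt{\tfrac\lambda\alpha}\,(\lambda-c_1),\ \sqrt{\tfrac\lambda\alpha(\lambda-\mu)(L-\lambda)}\Big),
\]
\begin{equation}\label{poly}
\Gamma_n=\Gamma_{n-1}+\tau_n\Pi_n,\qquad\Pi_{n+1}=\Pi_n-\lambda m_n(\Gamma_n-u_n\ee).
\end{equation}
Then $\|\Gamma_n\|=1$ and $\ip{\Gamma_n}{\ee}=u_n$ for $0\leq n\leq N$. For $1\leq n\leq N$ we have $\ip{\Pi_n}{\Gamma_n}=\lambda$ and
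\begin{equation}\label{gram}
\ip{\Pi_n}{\Gamma_{n-1}}=-\lambda,\qquad\ip{\Pi_n}{\ee}=-c_n,\qquad\|\Pi_n\|^2=\frac{2\lambda}{\tau_n}.
\end{equation}
\end{lemma}

The condition $u_N=0$ makes $\Gamma_N$ orthogonal to $\ee$. Bessel's inequality for these two vectors gives the next lemma.

\begin{lemma}\label{lquad}
Let $\lambda\in[\mu,L]$ and $v_1,\dots,v_N\in\R$. Set $V_n=\sum_{j=1}^n\nu_jv_j$, $S_0=0$, $q_1=-v_1$, and
\begin{equation}\label{lin}
S_n=S_{n-1}+\tau_nq_n,\qquad q_{n+1}+v_{n+1}=q_n-v_n-m_n(\lambda S_n-u_nV_n),
\end{equation}
for $1\leq n\leq N$ and $1\leq n<N$, respectively. Then
\[
\sum_{n=1}^Nv_n(S_n-S_{n-1})\leq-\frac\lambda2S_N^2-\frac{V_N^2}{2(\lambda+\alpha)}.
\]
\end{lemma}

Lemma \ref{lcoef} is proved in Appendix \ref{a1}, Lemmas \ref{lsphere} and \ref{lquad} in Appendix \ref{a2}, and Theorem \ref{tobj} in Appendix \ref{a3}.

\section{Proximal Chebyshev method}\label{s3}
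In this section $\mu>0$, so $F$ has a unique minimizer $x^*$. Recall that $\sigma=(L+\mu)/(L-\mu)$, and put
\[
\eta=\frac2{L-\mu},\qquad a_0=0,\quad a_1=1,\quad a_{n+1}=2\sigma a_n-a_{n-1},\qquad t_n=\sigma a_n-a_{n-1}.
\]
For $n\geq1$ we have $a_n>0$ and $t_n=T_n(\sigma)$.

\begin{algorithm}[ht]
\caption{Proximal Chebyshev method}
\label{pc}
\begin{algorithmic}
\STATE \textbf{Input: }$x_0$ and $0<\mu<L$.
\STATE \textbf{Initial value: }$y_1=y_0=x_0$.
\STATE \textbf{$\bm n$th iteration $(n\geq1)$.} With $\gamma_n=\eta a_n/t_n$, compute
\begin{align*}
&x_n=\prox_{\gamma_nH}\Big(y_n+\frac{a_{n-1}}{t_n}(y_n-y_{n-1})-\gamma_n\nabla G(y_n)\Big),\\
&y_{n+1}=\frac{2t_nx_n+a_{n-1}y_{n-1}}{a_{n+1}}.
\end{align*}
\end{algorithmic}
\end{algorithm}

When $H=0$, the scaled error $e_n=a_n(y_n-x^*)$ satisfies
\[
e_{n+1}-2e_n+e_{n-1}=-\frac4{L-\mu}(Q-\mu I)e_n.
\]
This is the leapfrog recursion on its whole stability interval $[0,4]$, and it conserves a discrete energy of the kind introduced by \citet{cfl}. Algorithm \ref{pc} takes the subgradient of $H$ at a point where it can only decrease this energy. The resulting stability estimate holds for the nonlinear iteration and for perturbations of the starting point of any size.

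\begin{theo}\label{tdist}
Let $\mu>0$. Two runs of Algorithm \ref{pc} on the same problem (\ref{prob}), started from $x_0$ and $x_0'$, satisfy $\|x_n-x_n'\|\leq\|x_0-x_0'\|/T_n(\sigma)$ for all $n\geq1$. Moreover,
\[
\|x_n-x^*\|\leq\frac{\|x_0-x^*\|}{T_n(\sigma)}=\frac{2\rho^n}{1+\rho^{2n}}\|x_0-x^*\|,\qquad\rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
\]
\end{theo}

The proof is in Appendix \ref{a4}. Since $\rho\approx1-2\sqrt{\mu/L}$ for ill-conditioned problems, the method needs asymptotically half the iterations that are necessary for general smooth terms.

\begin{rmk}
The proof uses only the monotonicity of $\partial H$. It therefore applies to the inclusion $0\in Qx+b+B(x)$ for any maximal monotone operator $B$, with the resolvent $(I+\gamma_nB)^{-1}$ in place of $\prox_{\gamma_nH}$.
\end{rmk}

\section{The precise complexity of the problem}\label{s4}
\subsection{An extremal polynomial}
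The polygon of Lemma \ref{lsphere} also yields a hard instance. As $\lambda$ runs from $\mu$ to $L$, the angle through which each edge turns about the axis $\ee$ runs from $0$ to $\pi$. Consequently the first coordinate of $\Gamma_N$, which is a polynomial in $\lambda$, equioscillates with the weight $\sqrt{\lambda+\alpha}$. We use its alternation points as eigenvalues.

For $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_N)$ and $g\in\R^{N+1}$, write
\begin{equation}\label{seed}
\phi(y)=\frac12\ip{y}{\Lambda y}+\ip gy,\qquad\mathcal K_0=\{0\},\qquad\mathcal K_k=\spn\{g,\Lambda g,\dots,\Lambda^{k-1}g\}.
\end{equation}

\begin{lemma}\label{lhard}
For admissible $\alpha$, there are $\mu=\lambda_0<\dots<\lambda_N\leq L$ and a vector $g$ with nonzero entries such that
\begin{equation}\label{kry}
\min_{y\in\mathcal K_N}\phi(y)=-\frac12\sum_{i=0}^N\frac{g_i^2}{\lambda_i+\alpha}.
\end{equation}
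\end{lemma}

\begin{prop}\label{pcheb}
The only admissible value is the number $\alpha_N$ in (\ref{cheb}). If $\mu=0$, then $\alpha_N=L\tan^2\frac\pi{4N+2}$. If $\mu>0$, then
\[
\frac{\mu}{T_N(\sigma)^2-1}\leq\alpha_N\leq\frac{L}{T_N(\sigma)^2-1}.
\]
\end{prop}

Both statements are proved in Appendix \ref{a5}.

\subsection{Lower bound theorem}
An \emph{$N$-query method} is given $x_0$, $\mu$, $L$, $R$ and a complete description of $H$. It obtains $G$ and $\nabla G$ at $N$ adaptively chosen points of $\R^d$ and returns a point $\hat x$. These points are not restricted to any span, and computations with $H$ are free. A randomized method chooses its points as measurable functions of the previous answers and a random seed.

\begin{theo}\label{tlow}
Let $N\geq1$, $0\leq\mu<L$, $R>0$, $x_0=0$ and $d\geq2N+2$. Consider any deterministic $N$-query method.
\begin{enumerate}
\item[(i)] Let $H$ be the indicator of $\{x:\|x\|\leq R\}$. There is a quadratic $G$ as in (\ref{prob}) for which
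\[F(\hat x)-\min F\geq\frac{\alpha_N}2R^2.\]
\item[(ii)] Let $\mu>0$ and $H=0$. There is a quadratic $G$ as in (\ref{prob}) for which $\|x^*\|=R$ and
\[\|\hat x-x^*\|\geq\frac{R}{T_N(\sigma)}.\]
\end{enumerate}
For randomized methods and $d\geq(N+1)^2$, both bounds hold for the expected error after subtracting $Cd^{-1/2}$, where $C$ depends only on $N,\mu,L,R$.
\end{theo}

The proof is in Appendix \ref{a6}. Part (ii) is the classical Chebyshev lower bound for linear systems \citep[see][]{nem}, included for completeness. To pass from Krylov methods to arbitrary methods we use the resisting rotations of \citet{ny} and, in the randomized case, a version of the block Krylov reduction of \citet{chewi}.

Theorems \ref{tobj}--\ref{tlow} and Proposition \ref{pcheb} show that, for $d\geq2N+2$, the deterministic minimax errors for (\ref{prob}) are exactly $\alpha_NR^2/2$ in objective value and, when $\mu>0$, $R/T_N(\sigma)$ in distance.

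\begin{rmk}
For $\mu=0$, the hard quadratic in (i) is unbounded below, so it is not a least squares loss. Restricting to least squares losses does not change the minimax value. Indeed, for every $\mu'>0$ the hard quadratics for $[\mu',L]$ are least squares losses up to a constant that does not depend on the method. It remains to see that $\alpha_N(\mu',L)\to\alpha_N(0,L)$ as $\mu'\downarrow0$. These numbers increase to a limit $\beta\leq\alpha_N(0,L)$. Their extremal polynomials are bounded by $1$ on $[\mu',L]$, so a subsequence converges to a polynomial that is feasible in (\ref{cheb}) for $\beta$ on $[0,L]$. Hence $\beta=\alpha_N(0,L)$.
\end{rmk}

\section{Application to matrix completion}\label{s5}
The problem to which \citet{sag} applied SFISTA is
\[
\min_{\bm X}F(\bm X)=\frac12\|\bm X_{obs}-\bm M_{obs}\|_F^2+\gamma\|\bm X\|_*,\qquad\gamma>0.
\]
Here $Q$ is the projection onto the observed entries, so we may take $\mu=0$ and $L=1$. The proximal operator is singular value thresholding \citep{svd}. Like FISTA, OQS needs one singular value decomposition per iteration, and its output is a thresholded matrix. Theorem \ref{tobj} gives, for every pattern of observations,
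\[
F(\bm X_N)-F(\bm X^*)\leq\frac12\tan^2\Big(\frac\pi{4N+2}\Big)\|\bm X_0-\bm X^*\|_F^2.
\]
The theorem applies in the same way to the Lasso and to nonnegative least squares, with $L$ the squared spectral norm of the design matrix. With an additional ridge penalty, Theorem \ref{tdist} applies as well.

Table \ref{tab} compares the guarantees. To certify a given small error, OQS needs asymptotically $\pi/8\approx39\%$ of the iterations required by the bound of FISTA, and $\pi/\sqrt{32}\approx56\%$ of those required by the bound of OptISTA.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Algorithm & $N=1$ & $N=2$ & $N=5$ & $N=10$ & $N=20$ & $N\to\infty$\\
\midrule
FISTA & 2.0 & 4.5 & 18.0 & 60.5 & 220.5 & $N^2/2$\\
OptISTA & 6.0 & 14.2 & 51.8 & 157.1 & 523.1 & $N^2$\\
OQS & 6.0 & 18.9 & 96.7 & 356.1 & 1361.2 & $32N^2/\pi^2$\\
\bottomrule
\end{tabular}
\caption{The number $C_N$ in the guarantee $F(x_N)-F(x^*)\leq LR^2/C_N$ for $\mu=0$. The first two rows are the bounds of \citet{fista} and \citet{optista}, which also hold for non-quadratic $G$.}
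\label{tab}
\end{table}

\section{Discussion}
The worst-case cost of adding a convex term to a quadratic depends on how the error is measured. In distance, for $\mu>0$, there is no cost. In objective value, the problem is exactly as hard as minimizing the quadratic over a ball. For $\mu=0$ this raises the optimal error by the asymptotic factor $\pi^2/4$ over the unconstrained case. In particular, proximal steps close to $4/L$ are compatible with a global accelerated rate on this class, as the experiments of \citet{sag} suggested. Our methods differ from SFISTA, and we make no claim about its convergence.

Several questions remain. OQS needs $N$ in advance, and we do not know the best constant for a method that can be stopped at any time. Both methods need valid spectral bounds, and we have not studied backtracking, rounding errors or performance on typical data. Finally, our lower bound for the objective uses the Euclidean ball. A method designed for one regularizer, such as the $\ell_1$ norm or the nuclear norm, might do better.

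\begin{thebibliography}{99}

\bibitem[Beck and Teboulle(2009)]{fista}
A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem[Cai et~al.(2010)]{svd}
J.-F. Cai, E.~J. Cand\`es, and Z.~Shen. A singular value thresholding algorithm for matrix completion. \emph{SIAM Journal on Optimization}, 20(4):1956--1982, 2010.

\bibitem[Carmon and Duchi(2018)]{cd}
Y.~Carmon and J.~C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Chewi et~al.(2023)]{chewi}
S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. In \emph{IEEE Symposium on Foundations of Computer Science}, 2023.

\bibitem[Courant et~al.(1928)]{cfl}
R.~Courant, K.~Friedrichs, and H.~Lewy. \"Uber die partiellen Differenzengleichungen der mathematischen Physik. \emph{Mathematische Annalen}, 100:32--74, 1928.

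\bibitem[Drori(2017)]{drori}
Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 39:1--16, 2017.

\bibitem[Drori and Taylor(2022)]{dt}
Y.~Drori and A.~Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{Journal of Complexity}, 68:101590, 2022.

\bibitem[Feng and Gao(2021)]{sag}
Y.~Feng and W.~Gao. A more stable accelerated gradient method inspired by continuous-time perspective. arXiv:2112.04922, 2021.

\bibitem[Giselsson and Boyd(2017)]{gb}
P.~Giselsson and S.~Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Transactions on Automatic Control}, 62(2):532--544, 2017.

\bibitem[Golub and Varga(1961)]{gv}
G.~H. Golub and R.~S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. \emph{Numerische Mathematik}, 3:147--168, 1961.

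\bibitem[Jang et~al.(2023)]{optista}
U.~Jang, S.~Das~Gupta, and E.~K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

\bibitem[Kim and Fessler(2016)]{ogm}
D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Mathematical Programming}, 159:81--107, 2016.

\bibitem[Nemirovsky(1992)]{nem}
A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8(2):153--175, 1992.

\bibitem[Nemirovsky and Yudin(1983)]{ny}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(1983)]{nes}
Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27(2):372--376, 1983.

\bibitem[Su et~al.(2016)]{su}
W.~Su, S.~Boyd, and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{Journal of Machine Learning Research}, 17(153):1--43, 2016.

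\bibitem[Upadhyaya et~al.(2026)]{upad}
M.~Upadhyaya, D.~Berg~Thomsen, A.~Dieuleveut, and A.~B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lcoef}}\label{a1}
\begin{proof}
Let $\alpha\in(0,L-\mu]$. We first show that, as long as $u_1,\dots,u_{n-1}\geq0$, the numbers $c_n,\tau_n,u_n$ are well defined and satisfy (\ref{inv}). Note that (\ref{inv}) implies $\tau_n>0$ and $u_n<u_{n-1}$.

For $n=1$ this follows from $c_1>\sqrt{\mu L}$ and $u_0=1$. Suppose that it holds up to $n$ and that $u=u_n\geq0$. Then $u<1$, so the quadratic
\[
B(c)=(1-u^2)\frac{c^2-\mu L}{2\alpha}+uc-c_1
\]
has a positive leading coefficient. Substituting $u_{n-1}=u+c_n\tau_n$ into (\ref{inv}) and dividing by $\tau_n$ gives $B(-c_n)=0$. The roots of $B$ sum to $-2\alpha u/(1-u^2)$, so the other root is $c_{n+1}$. Since $B(\sqrt{\mu L})=u\sqrt{\mu L}-c_1<0$, we get $c_{n+1}>\sqrt{\mu L}$. Also $c_{n+1}\leq c_n$ by (\ref{rec}). Finally, $\tau_{n+1}B(c_{n+1})=0$ reads $1-u_nu_{n+1}=c_1\tau_{n+1}$. This completes the induction.

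Next we show that $u_n\to1$ as $\alpha\to0$, for each fixed $n$. Assume this for $n-1$. From (\ref{inv}) and $c_n^2=\mu L+2\alpha/\tau_n$,
\[
c_1\tau_n=1-u_{n-1}^2+u_{n-1}c_n\tau_n\leq1-u_{n-1}^2+\sqrt{\mu L}\,\tau_n+\sqrt{2\alpha\tau_n}.
\]
Since $c_1-\sqrt{\mu L}\geq\frac12(\sqrt L-\sqrt\mu)^2>0$, this forces $\tau_n\to0$. Hence $u_{n-1}-u_n\leq c_1\tau_n\to0$.

Let $\mathcal O$ be the set of $\alpha\in(0,L-\mu)$ for which $u_1,\dots,u_N>0$. It is open and contains all small $\alpha$. At $\alpha=L-\mu$ we have $u_1=-1$, so $\sup\mathcal O<L-\mu$. Let $\alpha\in(0,L-\mu)$ be any boundary point of $\mathcal O$, for example its supremum. There is a first $n\leq N$ with $u_n\leq0$, and $u_n=0$ by continuity. If $n<N$, then $u_{n+1}$ is defined and negative at $\alpha$, and hence near $\alpha$. This is impossible at a boundary point of $\mathcal O$. So $n=N$, and $\alpha$ is admissible.

For $\mu=0$ and $\alpha=L\tan^2\theta$, the formulas (\ref{trig}) give $c_1=L/(2\cos^2\theta)=(L+\alpha)/2$ and $\tau_n=2\alpha/c_n^2$. They also give
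\begin{gather*}
u_{n-1}-u_n=2\tan\theta\sin(2n\theta)=c_n\tau_n,\qquad1-u_n^2=\frac{\sin(2n\theta)\sin((2n+2)\theta)}{\cos^2\theta},\\
c_n-c_{n+1}=\frac{2L\tan\theta\sin\theta\cos((2n+1)\theta)}{\sin(2n\theta)\sin((2n+2)\theta)}=\frac{2\alpha u_n}{1-u_n^2}.
\end{gather*}
Thus they solve (\ref{rec}). Since $(2N+1)\theta=\pi/2$ and $\alpha\leq L/3$, this $\alpha$ is admissible.
\end{proof}

\section{Proofs of Lemmas \ref{lsphere} and \ref{lquad}}\label{a2}
\begin{proof}[Proof of Lemma \ref{lsphere}]
We have $\|\Gamma_0\|=1$, $\ip{\Gamma_0}{\ee}=1=u_0$ and $\|\ee\|^2=1+\alpha/\lambda$. For $n=1$, the first two relations in (\ref{gram}) are immediate. Using $2c_1=L+\mu+\alpha$, we also get
\[
\|\Pi_1\|^2=\frac\lambda\alpha\Big(\alpha\lambda+(\lambda-c_1)^2+(\lambda-\mu)(L-\lambda)\Big)=\frac\lambda\alpha(c_1^2-\mu L)=\frac{2\lambda}{\tau_1}.
\]
Suppose that $\|\Gamma_{n-1}\|=1$, $\ip{\Gamma_{n-1}}{\ee}=u_{n-1}$, and (\ref{gram}) holds for $n$. Then
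\[
\|\Gamma_n\|^2=1-2\tau_n\lambda+2\tau_n\lambda=1,\qquad\ip{\Gamma_n}{\ee}=u_{n-1}-c_n\tau_n=u_n,\qquad\ip{\Pi_n}{\Gamma_n}=-\lambda+2\lambda=\lambda.
\]
If $n<N$, then (\ref{poly}) and $c_{n+1}=c_n-\alpha m_nu_n$ give
\[
\ip{\Pi_{n+1}}{\Gamma_n}=\lambda-\lambda m_n(1-u_n^2)=-\lambda,\qquad\ip{\Pi_{n+1}}{\ee}=-c_n+\alpha m_nu_n=-c_{n+1}.
\]
In particular $\Pi_n+\Pi_{n+1}$ is orthogonal to $\Gamma_n$. Therefore
\begin{align*}
\|\Pi_{n+1}\|^2-\|\Pi_n\|^2&=-\lambda m_n\ip{\Gamma_n-u_n\ee}{\Pi_n+\Pi_{n+1}}=-\lambda m_nu_n(c_n+c_{n+1})\\
&=\frac\lambda\alpha(c_{n+1}^2-c_n^2)=\frac{2\lambda}{\tau_{n+1}}-\frac{2\lambda}{\tau_n}.
\end{align*}
This proves (\ref{gram}) for $n+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lquad}]
For fixed $v_1,\dots,v_N$, both sides are continuous in $\lambda$, so we may assume $\lambda>0$. With the vectors of Lemma \ref{lsphere}, define
\[
\Xi_0=0,\qquad\Xi_n=\Xi_{n-1}+\frac{\tau_nv_n}{\lambda}\Pi_n.
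\]
Since $\ip{\Pi_n}{\ee}=-c_n$ and $c_n\tau_n=\nu_n$, we have $\ip{\Xi_n}{\ee}=-V_n/\lambda$. We claim that, for $1\leq n\leq N$,
\begin{equation}\label{claim}
\ip{\Xi_{n-1}}{\Gamma_{n-1}}=-S_{n-1},\qquad\ip{\Xi_{n-1}}{\Pi_n}=-(q_n+v_n).
\end{equation}
For $n=1$ all terms vanish. If (\ref{claim}) holds for $n$, then Lemma \ref{lsphere} gives
\begin{align}
\ip{\Xi_n}{\Pi_n}&=-(q_n+v_n)+2v_n=-(q_n-v_n),\label{c1}\\
\ip{\Xi_n}{\Gamma_n}&=\ip{\Xi_{n-1}}{\Gamma_{n-1}+\tau_n\Pi_n}+\tau_nv_n=-S_{n-1}-\tau_nq_n=-S_n.\label{c2}
\end{align}
For $n<N$, it follows from (\ref{poly}) and (\ref{lin}) that
\[
\ip{\Xi_n}{\Pi_{n+1}}=-(q_n-v_n)+m_n(\lambda S_n-u_nV_n)=-(q_{n+1}+v_{n+1}).
\]
This proves (\ref{claim})--(\ref{c2}) for all $n\leq N$. By (\ref{claim}) and (\ref{c1}),
\[
\|\Xi_n\|^2-\|\Xi_{n-1}\|^2=\frac{\tau_nv_n}\lambda\ip{\Pi_n}{\Xi_n+\Xi_{n-1}}=-\frac2\lambda v_n(S_n-S_{n-1}).
\]
Hence $\sum_nv_n(S_n-S_{n-1})=-\frac\lambda2\|\Xi_N\|^2$. Since $\Gamma_N$ is a unit vector and $\ip{\Gamma_N}{\ee}=u_N=0$, Bessel's inequality gives
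\[
\|\Xi_N\|^2\geq\ip{\Xi_N}{\Gamma_N}^2+\frac{\ip{\Xi_N}{\ee}^2}{\|\ee\|^2}=S_N^2+\frac{V_N^2}{\lambda(\lambda+\alpha)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{tobj}}\label{a3}
\begin{proof}
The algorithm commutes with translations and ignores constants in $G$, so we may assume $x_0=0$. Put $\widetilde H=H+\ip b\cdot$, so that $F(x)=\frac12\ip x{Qx}+\widetilde H(x)$. The proximal step gives $w_n\in\partial H(x_n)$. Define the vectors
\[
v_n=w_n+b\in\partial\widetilde H(x_n),\qquad q_n=r_n-w_n,\qquad S_n=A_nx_n,\qquad V_n=\sum_{j=1}^n\nu_jv_j=W_n+A_nb.
\]
Then $S_0=0$ and $q_1=-v_1$. Multiplying $x_n=z_n-s_nw_n$ by $A_n$ gives $S_n=S_{n-1}+\tau_nq_n$. Since $m_nA_n(1+u_n)=2$, we have
\[
m_n\big(A_n\nabla G(x_n)-u_nW_n\big)=m_n(QS_n-u_nV_n)+2b.
\]
The update of $r_n$ therefore becomes
\[
q_{n+1}+v_{n+1}=q_n-v_n-m_n(QS_n-u_nV_n).
\]
In an orthonormal eigenbasis of $Q$, each coordinate satisfies (\ref{lin}) with some $\lambda\in[\mu,L]$. We apply Lemma \ref{lquad} to each coordinate and add the results. As $S_N=x_N$, this yields
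\begin{equation}\label{vec}
\sum_{n=1}^N\ip{v_n}{S_n-S_{n-1}}\leq-\frac12\ip{x_N}{Qx_N}-\frac12\ip{V_N}{(Q+\alpha I)^{-1}V_N}.
\end{equation}

Let $H(x)<\infty$; otherwise there is nothing to prove. As in the analysis of FISTA \citep{fista}, we compare $x_n$ with $x_{n-1}$ and with $x$. Adding the two subgradient inequalities with weights $A_{n-1}$ and $\nu_n$ gives
\[
A_n\widetilde H(x_n)-A_{n-1}\widetilde H(x_{n-1})-\nu_n\widetilde H(x)\leq\ip{v_n}{S_n-S_{n-1}-\nu_nx}.
\]
For $n=1$ the term with $A_0=0$ is omitted, so $H(x_0)$ need not be finite. We sum over $n$, use (\ref{vec}), and maximize over $V_N$:
\begin{align*}
\widetilde H(x_N)-\widetilde H(x)+\frac12\ip{x_N}{Qx_N}&\leq-\frac12\ip{V_N}{(Q+\alpha I)^{-1}V_N}-\ip{V_N}{x}\\
&\leq\frac12\ip x{(Q+\alpha I)x}.
\end{align*}
This is the inequality $F(x_N)\leq F(x)+\frac\alpha2\|x\|^2$.
\end{proof}

\section{Proof of Theorem \ref{tdist}}\label{a4}
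\begin{proof}
Let $w_n\in\partial H(x_n)$ and $w_n'\in\partial H(x_n')$ be the subgradients produced by the proximal steps of the two runs. Set
\[
e_n=a_n(y_n-y_n'),\qquad\Delta_n=x_n-x_n',\qquad d_n=\eta a_n(w_n-w_n'),\qquad K=\sigma I-\eta Q.
\]
Monotonicity gives $\ip{\Delta_n}{d_n}\geq0$. The matrix $K$ is symmetric with spectrum in $[-1,1]$. Since $t_n+a_{n-1}=\sigma a_n$, the two updates of the algorithm give
\begin{equation}\label{two}
t_n\Delta_n+d_n=Ke_n-e_{n-1},\qquad e_{n+1}-e_{n-1}=2t_n\Delta_n.
\end{equation}
Hence $e_{n+1}-2Ke_n+e_{n-1}=-2d_n$. Define
\[
E_n=\|e_n\|^2+\|e_{n-1}\|^2-2\ip{Ke_n}{e_{n-1}}.
\]
Then $E_1=\|x_0-x_0'\|^2$, and the symmetry of $K$ gives
\[
E_{n+1}-E_n=\ip{e_{n+1}-e_{n-1}}{e_{n+1}-2Ke_n+e_{n-1}}=-4t_n\ip{\Delta_n}{d_n}\leq0.
\]
From (\ref{two}) and $\|Ke_n\|\leq\|e_n\|$ we conclude that
\[
t_n^2\|\Delta_n\|^2\leq\|t_n\Delta_n+d_n\|^2=\|Ke_n-e_{n-1}\|^2\leq E_n\leq\|x_0-x_0'\|^2.
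\]
This proves the first assertion. The run started at $x^*$ is constant, because $-\nabla G(x^*)\in\partial H(x^*)$ and $2t_n+a_{n-1}=a_{n+1}$. The second assertion follows, with $T_n(\sigma)=(\rho^n+\rho^{-n})/2$.
\end{proof}

\section{Proofs of Lemma \ref{lhard} and Proposition \ref{pcheb}}\label{a5}
For a polynomial $p$ with $\deg p\leq N$ and $p(0)=1$, define the polynomials
\[
\tilde p(\lambda)=\frac{p(\lambda)-1}\lambda,\qquad D_p(\lambda)=\frac{p(\lambda)^2-1}\lambda.
\]
In the notation of (\ref{seed}), the points of $\mathcal K_N$ are the vectors $y_p=\tilde p(\Lambda)g$, and
\begin{equation}\label{val}
\nabla\phi(y_p)=p(\Lambda)g,\qquad\phi(y_p)=\frac12\sum_{i=0}^Ng_i^2D_p(\lambda_i).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lhard}]
The first coordinates of $\Gamma_0$, $\ee$ and $\Pi_1$ are $1$, $1$ and $-\lambda$. By (\ref{poly}), the first coordinates of $\Gamma_n$ and $\Pi_n$ are polynomials in $\lambda$ of degree at most $n$, with values $1$ and $0$ at $\lambda=0$. Thus $P(\lambda)=\ip{\Gamma_0}{\Gamma_N}$ is a polynomial with $\deg P\leq N$ and $P(0)=1$.

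For $\lambda\in[\mu,L]$ with $\lambda>0$, let $\psi_n$ be the projection of $\Gamma_n$ onto the plane $\ee^\perp$. Lemma \ref{lsphere} gives
\[
\|\psi_n\|^2=1-\frac{\lambda u_n^2}{\lambda+\alpha}>0,\qquad\ip{\psi_{n-1}}{\psi_n}=1-\tau_n\lambda-\frac{\lambda u_{n-1}u_n}{\lambda+\alpha}.
\]
We orient this plane by the area form $\det(\psi,\ee,\psi')/\|\ee\|$ and identify it with $\mathbb C$. By (\ref{poly}), the determinant $\det(\Gamma_{n-1},\ee,\Pi_n)$ does not depend on $n$. For $n=1$ it equals $\sqrt{(\lambda-\mu)(L-\lambda)}$. Therefore $\overline{\psi_{n-1}}\,\psi_n=\zeta_n(\lambda)$, where
\[
\zeta_n(\lambda)=1-\tau_n\lambda-\frac{\lambda u_{n-1}u_n}{\lambda+\alpha}+\mathrm i\,\tau_n\sqrt{\frac{\lambda(\lambda-\mu)(L-\lambda)}{\lambda+\alpha}}.
\]
This function is continuous and nonzero on $[\mu,L]$, with $\zeta_n(0)=1$ if $\mu=0$. It takes values in the closed upper half-plane and is real at both endpoints. Using (\ref{inv}) and $2\alpha/\tau_n=c_n^2-\mu L$, we find
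\[
\frac{2(\lambda+\alpha)}{\tau_n}\operatorname{Re}\zeta_n(\lambda)=c_n^2-\lambda(\lambda+\alpha)+(\lambda-\mu)(L-\lambda).
\]
Since $\mu+\alpha<L$, we have $\mu(\mu+\alpha)\leq\mu L<c_n^2\leq c_1^2<L^2$. Hence $\zeta_n(\mu)>0>\zeta_n(L)$.

Let $\Theta=\sum_{n=1}^N\arg\zeta_n$, with each argument in $[0,\pi]$. Then $\Theta$ is continuous on $[\mu,L]$, with $\Theta(\mu)=0$ and $\Theta(L)=N\pi$. As $\psi_N=\Gamma_N$, we have $P=\ip{\psi_0}{\psi_N}$, and so
\begin{equation}\label{osc}
P(\lambda)=\sqrt{\frac\alpha{\lambda+\alpha}}\,\cos\Theta(\lambda)\qquad(\mu\leq\lambda\leq L).
\end{equation}
For $0\leq i\leq N$, let $\lambda_i$ be the smallest solution of $\Theta(\lambda)=i\pi$. Then $\mu=\lambda_0<\dots<\lambda_N\leq L$, and $P(\lambda_i)$ has sign $(-1)^i$. For $\lambda>0$, (\ref{osc}) gives
\[
D_P(\lambda)=-\frac1{\lambda+\alpha}-\frac{\alpha\sin^2\Theta(\lambda)}{\lambda(\lambda+\alpha)}.
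\]
Thus $D_P(\lambda_i)=-1/(\lambda_i+\alpha)$ whenever $\lambda_i>0$. If $\mu=0$, then $\operatorname{Im}\zeta_n(\lambda)=O(\lambda)$ and $\Theta(\lambda)=O(\lambda)$ as $\lambda\to0$, so the same identity holds at $\lambda_0=0$.

Now choose $g_i>0$ with
\[
g_i^2=\frac1{|P(\lambda_i)|\prod_{j\neq i}|\lambda_i-\lambda_j|}.
\]
For a polynomial $r$ of degree less than $N$, (\ref{val}) gives
\[
\ip{\nabla\phi(y_P)}{r(\Lambda)g}=\sum_{i=0}^Ng_i^2P(\lambda_i)r(\lambda_i)=(-1)^N\sum_{i=0}^N\frac{r(\lambda_i)}{\prod_{j\neq i}(\lambda_i-\lambda_j)}=0,
\]
because the last sum is the $N$th divided difference of $r$. So $y_P$ minimizes the convex function $\phi$ on $\mathcal K_N$. Its value, given by (\ref{val}), is the right side of (\ref{kry}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pcheb}]
Let $\alpha$ be admissible. By (\ref{osc}), the pair $(\alpha,P)$ is feasible in (\ref{cheb}). If $(\beta,p)$ is any feasible pair, then $D_p(\lambda)\leq-1/(\lambda+\beta)$ on $[\mu,L]$, where the case $\lambda=0$ follows by continuity. By (\ref{kry}) and (\ref{val}),
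\[
-\frac12\sum_i\frac{g_i^2}{\lambda_i+\alpha}\leq\phi(y_p)\leq-\frac12\sum_i\frac{g_i^2}{\lambda_i+\beta}.
\]
Hence $\beta\geq\alpha$, and $\alpha=\alpha_N$. The formula for $\mu=0$ now follows from Lemma \ref{lcoef}.

Let $\mu>0$. The polynomial $T_N(\sigma-\eta\lambda)/T_N(\sigma)$ is feasible with $\beta=L/(T_N(\sigma)^2-1)$. Conversely, by the extremal property of Chebyshev polynomials, every $p$ in (\ref{cheb}) has $|p|\geq1/T_N(\sigma)$ somewhere on $[\mu,L]$. Every feasible $\beta$ therefore satisfies $\mu+\beta\leq\beta\,T_N(\sigma)^2$.
\end{proof}

\section{Proof of Theorem \ref{tlow}}\label{a6}
\begin{proof}
We first give instances in $\R^{N+1}$ on which every point of $\mathcal K_N$ has at least the stated error. We then embed them in $\R^d$.

\medskip\noindent\emph{Instances in $\R^{N+1}$.}
For (i), take $\Lambda$ and $g$ from Lemma \ref{lhard}, with $\alpha=\alpha_N$. Scale $g$ so that $y^*=-(\Lambda+\alpha I)^{-1}g$ has norm $R$; this preserves (\ref{kry}). The point $y^*$ minimizes $\phi+\frac\alpha2\|\cdot\|^2$, and therefore minimizes $\phi$ on the ball of radius $R$. Moreover, $\phi(y^*)+\frac\alpha2R^2$ equals the right side of (\ref{kry}). Thus
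\begin{equation}\label{h1}
\phi(y)-\phi(y^*)\geq\frac{\alpha_N}2R^2\qquad(y\in\mathcal K_N).
\end{equation}

For (ii), define $\lambda_i$ by $\sigma-\eta\lambda_i=\cos(i\pi/N)$, and let $\ell_i$ be the Lagrange polynomials for these nodes. The number $\ell_i(0)$ has sign $(-1)^i$. Interpolating $T_N(\sigma-\eta\lambda)$ therefore gives $\sum_i|\ell_i(0)|=T_N(\sigma)$. Choose $y^*$ with $(y_i^*)^2=R^2|\ell_i(0)|/T_N(\sigma)$, and put $g=-\Lambda y^*$. Then $y^*$ minimizes $\phi$ and $\|y^*\|=R$. For $y=y_p\in\mathcal K_N$ we have $y^*-y=p(\Lambda)y^*$, and
\[
1=\Big(\sum_i\ell_i(0)p(\lambda_i)\Big)^2\leq T_N(\sigma)\sum_i|\ell_i(0)|\,p(\lambda_i)^2.
\]
Consequently,
\begin{equation}\label{h2}
\|y-y^*\|\geq\frac R{T_N(\sigma)}\qquad(y\in\mathcal K_N).
\end{equation}

Below, $\xi_1,\dots,\xi_N$ denote the queries of the method, and $\xi_{N+1}=\hat x$.

\medskip\noindent\emph{Deterministic methods.}
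In both instances the $\lambda_i$ are distinct and the $g_i$ are nonzero, so $\dim\mathcal K_k=k$ for $k\leq N+1$. Choose orthonormal coordinates in $\R^{N+1}$ in which $\mathcal K_k$ is spanned by the first $k$ basis vectors. For a $d\times(N+1)$ matrix $U$ with orthonormal columns $U_1,\dots,U_{N+1}$, define
\[
G(x)=\phi(U^\tr x)+\frac\mu2\big(\|x\|^2-\|U^\tr x\|^2\big).
\]
Its Hessian has spectrum in $[\mu,L]$, and
\[
\nabla G(x)=\mu x+U\big((\Lambda-\mu I)U^\tr x+g\big).
\]
Since $G(x)\geq\phi(U^\tr x)$ and $\|U^\tr x\|\leq\|x\|$, the point $x^*=Uy^*$ minimizes $F$ in both cases.

If $x$ is orthogonal to $U_k,\dots,U_{N+1}$, then $U^\tr x\in\mathcal K_{k-1}$ and $(\Lambda-\mu I)U^\tr x+g\in\mathcal K_k$. In that case $G(x)$ and $\nabla G(x)$ depend only on $x$ and $U_1,\dots,U_k$. We may therefore build $U$ during the run. After the method chooses $\xi_k$, we choose a unit vector $U_k$ orthogonal to $\xi_1,\dots,\xi_k$ and $U_1,\dots,U_{k-1}$. This is possible for all $k\leq N+1$ because $d\geq2N+2$. All answers agree with the final function $G$, and $U^\tr\hat x\in\mathcal K_N$. The claims follow from (\ref{h1}) and (\ref{h2}), since $F(\hat x)\geq\phi(U^\tr\hat x)$ and $\|\hat x-x^*\|\geq\|U^\tr\hat x-y^*\|$.

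\medskip\noindent\emph{Randomized methods.}
Split $\R^d$ into orthogonal subspaces $\mathcal E_0,\dots,\mathcal E_N$ of dimension at least $D=\lfloor d/(N+1)\rfloor$. Choose a unit vector in each, and identify their span $\mathcal C$ with $\R^{N+1}$ in the eigenbasis of $\Lambda$. Let $Q_0$ act as $\lambda_i$ on $\mathcal E_i$, and put $G_0(y)=\frac12\ip y{Q_0y}+\ip gy$. Writing $\pr$ for orthogonal projections, we have $G_0(y)\geq\phi(\pr_{\mathcal C}y)$. We fix the seed of the method and run it on $G(x)=G_0(Ox)$, where $O$ is a uniformly random orthogonal matrix. In both cases $x^*=O^\tr y^*$ minimizes $F$.

Put $y_k=O\xi_k$, $\mathcal V_0=\{0\}$, and $\mathcal V_k=\spn\{g,\,y_j,\,Q_0y_j:j\leq k\}$ for $k\geq1$. The first $k$ answers are determined by the restriction of $O^\tr$ to $\mathcal V_k$. We reveal $O$ gradually along the run. Conditionally on what has been revealed, $O$ is a uniformly random isometry between the orthogonal complements of the revealed subspaces. Hence the component of $\xi_k$ orthogonal to $O^\tr\mathcal V_{k-1}$, if nonzero, is mapped to a uniformly random direction in $\mathcal V_{k-1}^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $\omega_k$. We then reveal $O^\tr$ on the rest of $\mathcal V_k$ using independent randomness. In this coupling $\omega_1,\dots,\omega_{N+1}$ are independent, and
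\[
y_k\in\mathcal V_{k-1}+\R\omega_k.
\]

Let $\mathcal Z$ be the span of all the vectors $\pr_{\mathcal E_i}\omega_k$. It is invariant under $Q_0$. Induction on $k$ gives $y_k\in\mathcal K_{k-1}+\mathcal Z$ and $\mathcal V_k\subset\mathcal K_k+\mathcal Z$. In particular,
\[
y_{N+1}=y+z,\qquad y\in\mathcal K_N,\quad z\in\mathcal Z.
\]
The space $\mathcal Z$ is a direct sum of uniformly random $(N+1)$-dimensional subspaces of the $\mathcal E_i$. Let $\epsilon=\|\pr_{\mathcal C}\pr_{\mathcal Z}\|$. Bounding the operator norm by the Frobenius norm gives $\mathbb E\,\epsilon^2\leq(N+1)^2/D$.

If $\|y_{N+1}\|>2R$, the error is infinite in (i) and exceeds $R$ in (ii). Suppose instead that $\|y_{N+1}\|\leq2R$ and $\epsilon\leq1/2$. The vectors $z$ and $y_{N+1}$ have the same component orthogonal to $\mathcal C$, and $\|\pr_{\mathcal C}z\|\leq\epsilon\|z\|$. Hence
\[
\|\pr_{\mathcal C}y_{N+1}-y\|=\|\pr_{\mathcal C}z\|\leq\frac{2R\epsilon}{\sqrt{1-\epsilon^2}}\leq3R\epsilon.
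\]
Since $\phi$ is Lipschitz on bounded sets, (\ref{h1}) and (\ref{h2}) show that the error is at least the deterministic bound minus $C_1\epsilon$, where $C_1$ depends only on $N,\mu,L,R$. The error is nonnegative, so after enlarging $C_1$ this also holds for $\epsilon>1/2$.

We now average over $O$ and the seed. The mean error is at least the deterministic bound minus $C_1(N+1)/\sqrt D$. Since $D\geq d/(2N+2)$, some fixed $O$ gives the stated bound on the expected error.
\end{proof}

\end{document}
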